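# The Price of Removing the Server: Near-Tight Migration Cost for Reproducing Centralized Training on Analytic Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sequential Federated Learning (FL), a single model migrates between edge base stations and no server aggregates it. We determine, up to logarithmic factors, how much migration is needed to reproduce the gradient flow of the pooled loss. In our setting, only the model travels, each visit runs the local gradient flow forward or backward, and the schedule does not depend on the data. The losses may be non-convex and heterogeneous, and their gradients are analytic and bounded in a complex tube. For a normalized training time $H$ and accuracy $\delta$, the optimal cost on every connected network is of order
$$W\,H\,\big(H+\log(1/\delta)\big)^2,$$
where $W$ is the weight of a minimum spanning tree. An explicit deterministic schedule with real durations gives the upper bound. The lower bound holds in dimension at least three, once $H+\log(1/\delta)$ exceeds a logarithmic threshold. It covers random routes and arbitrary durations, and it follows from a bound on the traffic across every cut of the network.

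## I. Introduction

Federated Learning trains a shared model while the data remain with their owners [1]. Much of its communication is spent on exchanges with a distant server. The EdgeFLow framework of Shi, Hou, Fan and Letaief [2] avoids these exchanges: the model is trained in one edge cluster and then handed to the next base station, along a fixed or random route. This design raises a basic question. If the model is the only object that moves, how far must it travel to end up where centralized training would have taken it?

Existing convergence results leave this question open. The bound in [2] contains a heterogeneity term that does not decrease with training. For sequential FL with a tuned constant learning rate, Li and Lyu [3] obtain a non-convex heterogeneity term of order $B^{-2/3}$ after $B$ passes, and a lower bound of order $B^{-2}$ in the strongly convex case. Control variates [4] and dual variables [5] correct the drift by keeping state in addition to the model.

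A sequence of local training phases is also a *splitting method* for the centralized gradient flow [6]. For linear unitary evolution, Suzuki's formulas [7] reach time $H$ and error $\delta$ with $H\exp(O(\sqrt{\log(H/\delta)}))$ factors [8]. Murota, Dai and Koczor [9] recently improved this overhead exponentially, in their study of whether $H\,\mathrm{polylog}(H/\delta)$ factors suffice. We therefore do not claim polylogarithmic dependence on the accuracy as new. Our subject is the optimal cost of the nonlinear problem, for which we know of no earlier matching bounds.

Our contributions, for gradient-flow visits and the analytic losses of Section III, are the following.

- **An explicit schedule.** With $\Lambda=H+\log(1/\delta)$, it reproduces centralized training in $O(H\Lambda^2\log^2\Lambda)$ passes over the network.
- **A matching lower bound.** In dimension at least three and for $\Lambda$ above a logarithmic threshold, every data-independent schedule with this accuracy crosses every cut $\tilde\Omega(H\Lambda^2)$ times in expectation. At fixed accuracy the cost is thus cubic in the training time, whereas it is nearly linear for unitary evolution.
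- **Convergence without a heterogeneity floor.** The same schedule attains the $O(1/B)$ rate of centralized gradient descent on non-convex losses, with polylogarithmically many passes per step.

Section II defines the model and the schedule. Section III states and proves the main theorem. Section IV gives its consequences, and Section V concludes.

## II. System Model

### A. Problem Setup

There are $M\ge2$ base stations, which form the vertices of a connected undirected graph with positive link costs. Let $W$ be the weight of a minimum spanning tree. Station $m$ holds the cluster loss $F_m:\mathbb R^d\to\mathbb R$, and the global loss is
$$F=\frac1M\sum_{m=1}^M F_m .$$
Write $\varphi_m^u$ and $\varphi^u$ for the time-$u$ flows of $-\nabla F_m$ and $-\nabla F$. We call $\varphi^u$ *centralized training*.

A *visit* $(m,u)$, with $u\in\mathbb R$, applies $\varphi_m^u$ to the model. It is the limit, as $K\to\infty$, of $K$ gradient steps with learning rate $u/K$, each aggregated within the cluster. A negative duration means gradient ascent.

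A *schedule* is a finite list of visits $(m_1,u_1),\dots,(m_N,u_N)$, together with a walk that joins their stations in order. Its output is
$$\varphi_{m_N}^{u_N}\circ\cdots\circ\varphi_{m_1}^{u_1}(\theta^0).$$
Its *cost* is the total cost of the links traversed. Work inside a cluster is not charged. A schedule may be random and may depend on the network and on all numerical parameters, but not on the losses.

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. Products of maps are compositions, and in $\prod_j$ the factor with the smallest index acts first.

### B. The Migration Schedule

Number the stations in depth-first order on a minimum spanning tree. A *sweep* with step $s$ is
$$S_s=\varphi_M^{s/M}\cdots\varphi_1^{s/M}.$$
Its inverse visits the stations in reverse order with opposite durations, and also counts as a sweep. Each sweep costs at most $3W$, including the trip to its first station.

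Fix a block time $\tau>0$ and an integer precision $k\ge2$. Put
$$n=\lceil k\log(5k)\rceil+2,\qquad \chi(z)=\frac1{1+e^{-\sinh(z/k)}},\qquad b(z)=\frac{\tau}{n}\big(\chi(z)-\chi(-z)\big).$$
The schedule has three layers.

1. **Ramps.** The ramp $U_s(a)=\prod_{j=-n}^{n}S_{s\chi(a+j)}$ raises the step smoothly from almost $0$ to almost $s$.
2. **Fractional repetition.** For real $s\neq0$, write $\tau/s=p+a$ with $p\in\mathbb Z$ and $|a|\le\frac12$, and set
$$V_s=S_s^{\,p}\,U_s(a)\,U_s(0)^{-1}.$$
The two shifted ramps act as the fraction $a$ of one sweep, so $V_s$ acts as $\tau/s$ sweeps.
3. **Recovery of the zero step.** Centralized training corresponds to the unavailable value $s=0$. Two shifted alternating products of the maps $V_{b(z)}$ almost agree, and $s=0$ occurs in them exactly once. Algorithm 1 solves this relation for the missing factor.

> **Algorithm 1: One block $E$**
>
> **Input:** model $\theta$, block time $\tau$, precision $k$.
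>
> 1. For $j=-1,-2,\dots,-2n$, apply $V_{b(j/2)}^{(-1)^{j+1}}$.
> 2. For $j=-2n,\dots,2n+1$, apply $V_{b(1/4+j/2)}^{(-1)^{j}}$.
> 3. For $j=2n+1,2n,\dots,1$, apply $V_{b(j/2)}^{(-1)^{j+1}}$.

## III. Theoretical Analysis

We use two assumptions. The first extends the bounded-gradient condition of [2] to a complex neighborhood. The second is the usual heterogeneity bound. Neither requires convexity.

**Assumption 1 (Analytic gradients).** Each $F_m$ extends holomorphically to $\{z\in\mathbb C^d:\|\operatorname{Im}z\|<R\}$, and $\|\nabla F_m\|\le G$ there.

**Assumption 2 (Heterogeneity).** For some $0<\lambda\le G$, we have $\|\nabla F_m-\nabla F\|\le\lambda$ on $\mathbb R^d$ for all $m$.

Assumption 1 holds, for example, for logistic regression and for the non-convex squared loss of a sigmoid classifier, with bounded data. By Cauchy's estimate, it implies $L$-smoothness with $L=G/R$.

Call a schedule *$(H,\delta)$-faithful* if, for all losses satisfying these assumptions and all $\theta^0$, its output is within $\delta R$ of $\varphi^{H/L}(\theta^0)$ with probability at least $9/10$.

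**Theorem 1.** *Let $H\ge1$ and $0<\delta\le1/10$. Put $\Lambda=H+\log(1/\delta)$ and $\mu=MG/\lambda$.*

*(a) For every $d$ and $\lambda$, repeating Algorithm 1 with suitable $\tau$ and $k$ gives a deterministic $(H,\delta)$-faithful schedule of cost at most*
$$C\,W H\Lambda^2\log^2\Lambda .$$

*(b) Suppose that $d\ge3$ and $\Lambda\ge C\log\mu$. Then every $(H,\delta)$-faithful schedule crosses each cut of the network at least $cH\Lambda^2/\log^2(\mu\Lambda)$ times in expectation. Its expected cost is at least*
$$c\,\frac{W H\Lambda^2}{\log^2(\mu\Lambda)} .$$

### A. Proof of the Upper Bound

We first establish a local statement.

**Proposition 1.** *There are absolute constants $c_1\in(0,\frac18]$ and $k_0$ with the following property. Let $k\ge k_0$ and $0<\tau\le c_1/L$. Suppose that every $\nabla F_m$ is holomorphic and bounded by $G$ on the complex ball of radius $R$ about $\theta\in\mathbb R^d$. Then $E$ consists of $O(k^2\log^2k)$ sweeps, and*
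$$\|E(\theta)-\varphi^\tau(\theta)\|\le2^{-k}R.$$

Translate, and rescale space and time, so that $\theta=0$, $R=8$ and $G=1$. Then $\tau\le8c_1$. Let $\mathbb B_r$ be the closed ball of radius $r$ in $\mathbb C^d$. For complex $s$ with $\|x\|+|s|<8$, the map $S_s(x)$ is holomorphic and $\|S_s(x)-x\|\le|s|$.

The proof uses four lemmas. The first embeds a sweep in a flow, up to an exponentially small error. It uses the interpolating vector field of Gelfreich and Vieiro [10], who refined a theorem of Neishtadt [11]. We repeat the argument because we need the dependence on $s$.

**Lemma 1.** *There is a vector field $X_s(x)$, holomorphic for $|s|\le\frac1{6k}$ and $x\in\mathbb B_5$, with $X_0=-\nabla F$ and $\|X_s\|\le2$. For $|t|\le\frac14$ and $x,x'\in\mathbb B_3$, its flow $\psi_s^t$ satisfies*
$$\|\psi_s^t(x)-\psi_{s'}^t(x')\|\le2\|x-x'\|+10|t||s-s'|. \tag{1}$$
*For $x\in\mathbb B_2$,*
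$$\|S_s^{\pm1}(x)-\psi_s^{\pm s}(x)\|\le2e^{-k}. \tag{2}$$

*Proof.* Let $\Delta_0(x)=x$ and $\Delta_j(x)=\Delta_{j-1}(S_sx)-\Delta_{j-1}(x)$. By induction, $\Delta_j=O(s^j)$. For $x\in\mathbb B_5$ and $|s|\le2/j$, the first $j$ iterates lie in $\mathbb B_7$, and $\|\Delta_j\|\le2^{j-1}|s|$. The Schwarz lemma gives $\|\Delta_j/s\|\le(j|s|)^{j-1}$ and $\|\Delta_1/s+\nabla F\|\le|s|$.

Define
$$X_s=\sum_{j=1}^k\frac{(-1)^{j-1}}{j}\,\frac{\Delta_j}{s}.$$
For $|s|\le\frac1{2k}$, the terms with $j\ge2$ have total norm at most $2|s|$. Hence $\|X_s\|\le2$ and $\|X_s-X_0\|\le3|s|$. Cauchy's estimate gives $\|\partial_xX_s\|\le2$ on $\mathbb B_4$, and $\|\partial_sX_s\|\le5$ for $|s|\le\frac1{6k}$. Grönwall's inequality now yields (1).

Put $\Phi_a=\sum_{j=0}^k\binom aj\Delta_j$. For integers $a\ge0$, Newton's formula gives $\Phi_a\equiv S_s^a$ modulo $s^{k+1}$. Thus $\Phi_{a+a'}\equiv\Phi_{a'}\circ\Phi_a$ for nonnegative integers $a,a'$. Each Taylor coefficient in $s$ is a polynomial in $(a,a')$, so this congruence holds for all $a,a'$. Differentiating at $a'=0$ gives $\partial_a\Phi_a\equiv sX_s\circ\Phi_a$. Therefore $S_s\equiv\Phi_1\equiv\psi_s^s$.

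On $\mathbb B_3$, for $|s|\le\frac1{2k}$, we have $\|S_s-\psi_s^s\|\le3|s|\le1$. The Schwarz lemma improves this to $3^{-k-1}$ for $|s|\le\frac1{6k}$. For the inverse, use this bound at the point $S_s^{-1}(x)$, and then apply $\psi_s^{-s}$ and (1). ∎

The total absolute duration of a block is large, so a direct Grönwall estimate would destroy the accuracy. We use the cancellation between forward and backward motion instead. Call a word $\Psi=\prod_i\psi_{s_i}^{t_i}$ with complex parameters *tame* if
$$|s_i|\le\tfrac1{6k},\qquad |t_i+\dots+t_j|\le\tfrac1{32}\ \text{ for all } i\le j,\qquad \sum_i|s_it_i|\le\tfrac1{320}.$$
Inverses and contiguous subwords of tame words are tame.

**Lemma 2.** *(a) A tame word is defined on $\mathbb B_{5/2}$, is holomorphic in its argument and parameters, and moves points by at most $\frac18$. It is $2$-Lipschitz on $\mathbb B_2$.*

*(b) Cut a tame word into pieces, $\Psi=\Psi_q\cdots\Psi_1$, and let $y_0\in\mathbb B_{3/2}$. Suppose that $\|y_i-\Psi_i(y_{i-1})\|\le e_i$ whenever $\|y_{i-1}-y_0\|\le\frac14$, and that $\sum_i e_i\le\frac1{16}$. Then $\|y_q-\Psi(y_0)\|\le2\sum_ie_i$.*

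*Proof.* (a) Let $x_i$ be the image of $x$ after $i$ factors. For a given $j$, put $r_i=t_{i+1}+\dots+t_j$. Then
$$x_j-\psi_0^{t_1+\dots+t_j}(x)=\sum_{i\le j}\Big[\psi_0^{r_i}(x_i)-\psi_0^{r_i}\big(\psi_0^{t_i}(x_{i-1})\big)\Big].$$
If the earlier points are within $\frac18$ of $x$, then (1) bounds the $i$-th term by $20|s_it_i|$. So $\|x_j-x\|\le\frac1{32}+\frac1{16}<\frac18$, and induction on $j$ applies. Cauchy's estimate for $\Psi-\mathrm{id}$ gives the Lipschitz bound.

(b) Write $y_j-\Psi_j\cdots\Psi_1(y_0)$ as the sum over $i\le j$ of
$$\Psi_j\cdots\Psi_{i+1}(y_i)-\Psi_j\cdots\Psi_{i+1}\big(\Psi_i(y_{i-1})\big).$$
If the earlier points are within $\frac14$ of $y_0$, part (a) bounds this sum by $2\sum_{i\le j}e_i\le\frac18$. Hence $\|y_j-y_0\|\le\frac14$, and induction applies again. ∎

The next lemma is the contour argument behind the exponential convergence of the trapezoidal rule [12]. It requires only approximate periodicity, so it applies to compositions as well as to sums.

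**Lemma 3.** *Let $a\in[-\frac12,\frac12]$. Let $Q$ be holomorphic near the rectangle $|\operatorname{Re}z-\frac a2|\le\frac12$, $|\operatorname{Im}z|\le k$, with $\|Q\|\le2$ on it. If $\|Q(z+1)-Q(z)\|\le\eta$ on the left side, then $\|Q(a)-Q(0)\|\le\eta+e^{-k}$.*

*Proof.* Assume $a\ne0$. The kernel
$$\kappa(z)=\cot\pi(z-a)-\cot\pi z=\frac{\sin\pi a}{\sin\pi(z-a)\,\sin\pi z}$$
has period $1$, and the residue theorem gives $Q(a)-Q(0)=\frac1{2i}\oint Q\kappa\,dz$. On the vertical sides, $|\kappa|\le2/\cosh(2\pi\operatorname{Im}z)$, so together they contribute at most $\eta/2$. The horizontal sides contribute at most $2/\sinh^2(\pi k)\le e^{-k}$. ∎

We also need three properties of $\chi$ on the strip $|\operatorname{Im}z|\le k$:
$$\chi(z)+\chi(-z)=1,\qquad|\chi(z)|\le2,\qquad |\chi(z)|\le2e^{-k}\ \text{ if }\operatorname{Re}z\le2-n. \tag{3}$$
The first is immediate. For the others, write $z/k=x+iy$ and $\zeta=\sinh x\cos y+i\cosh x\sin y$. If $|\operatorname{Im}\zeta|\le\pi/2$, then $|1+e^{-\zeta}|\ge1$. Otherwise $\cosh x>1.86$, so $|\operatorname{Re}\zeta|>\log2$ and $|1+e^{-\zeta}|\ge\frac12$. Finally, $\chi(z)=e^\zeta\chi(-z)$, and $\operatorname{Re}\zeta\le-k$ when $x\le-\log(5k)$.

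**Lemma 4 (Fractional repetition).** *Let $c_1$ be small and $k_0$ large. For real $s$ with $\frac{\tau}{10nk}\le|s|\le\frac\tau n$, the word $V_s$ has $O(\tau/|s|)$ sweeps, and*
$$\|V_s^{\pm1}(x)-\psi_s^{\pm\tau}(x)\|\le C\,\frac{\tau}{|s|}\,e^{-k}\qquad(x\in\mathbb B_{1/2}).$$

*Proof.* The number of sweeps is $|p|+4n+2=O(\tau/|s|)$. Put $s_j=s\chi(z+j)$ and $\tilde U(z)=\prod_{j=-n}^n\psi_{s_j}^{s_j}$. For $x\in\mathbb B_1$, define
$$Q(z)=\psi_s^{-sz}\,\tilde U(z)\,\tilde U(0)^{-1}(x).$$
On the rectangle of Lemma 3, this word has total absolute duration $O(\tau)$ and steps of modulus at most $2\tau/n$. It is therefore tame when $c_1$ is small.

Let $z$ lie on the left side of the rectangle. Replacing $z$ by $z+1$ deletes the factor $\psi_{s_{-n}}^{s_{-n}}$ and inserts the pair $\psi_s^{-s}\psi_{s_{n+1}}^{s_{n+1}}$. By (3) and Lemma 1, both are within $Ce^{-k}$ of the identity on $\mathbb B_2$. Lemma 2 gives $\|Q(z+1)-Q(z)\|\le Ce^{-k}$. Since $Q(0)=x$, Lemma 3 gives $\|Q(a)-x\|\le Ce^{-k}$.

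Apply $\psi_s^\tau$ and use $\tau=s(p+a)$. This shows that the tame word
$$\tilde V=(\psi_s^s)^p\,\tilde U(a)\,\tilde U(0)^{-1}$$
is within $Ce^{-k}$ of $\psi_s^\tau$ on $\mathbb B_1$. Using this at the point $\tilde V^{-1}(x)$ shows that $\tilde V^{-1}$ is within $Ce^{-k}$ of $\psi_s^{-\tau}$ on $\mathbb B_{1/2}$.

Finally, replace each factor of $\tilde V^{\pm1}$ by the corresponding sweep, using (2) and Lemma 2(b). The errors sum to $O(e^{-k}\tau/|s|)=O(nke^{-k})$, which is below $\frac1{16}$ for $k\ge k_0$. ∎

*Proof of Proposition 1.* Let $g(z)=\psi_{b(z)}^\tau$, so that $g(0)=\varphi^\tau$. Define
$$A(z)=\prod_{j=-2n}^{2n+1}g(z+j/2)^{(-1)^j}.$$
By (3), $|b|\le4\tau/n$ on the strip. The durations in $A(z)$ alternate between $\tau$ and $-\tau$, and $\sum|s_it_i|=O(\tau^2)$. Hence $A(z)$ is tame for small $c_1$.

Take $a=\frac14$ in Lemma 3, and let $z$ lie on the left side of the rectangle. Replacing $z$ by $z+1$ deletes the first two factors of $A(z)$ and appends two new ones. In each of these pairs the durations are opposite, and by (3) the two values of $b$ differ by $O(e^{-k})$. By (1), each pair is within $Ce^{-k}$ of the identity. Lemmas 2 and 3 give
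$$\|A(\tfrac14)(x)-A(0)(x)\|\le Ce^{-k}\qquad(x\in\mathbb B_1).$$

Write $A(0)=A_+\,\varphi^\tau A_-$, where $A_+$ and $A_-$ collect the factors with $j>0$ and $j<0$. Take $x=A_-^{-1}(0)$ and apply the $2$-Lipschitz map $A_+^{-1}$. This yields
$$\big\|A_+^{-1}A(\tfrac14)A_-^{-1}(0)-\varphi^\tau(0)\big\|\le Ce^{-k}. \tag{4}$$

The word in (4) consists of three alternating stretches, so it too is tame. Its factors are $g(z)^{\pm1}$ at $O(n)$ distinct points $z\in\frac14\mathbb Z\setminus\{0\}$. Algorithm 1 replaces each of them by $V_{b(z)}^{\pm1}$. For real $z$,
$$\frac\tau n\ \ge\ |b(z)|=\frac\tau n\tanh\Big(\tfrac12\sinh\tfrac{|z|}k\Big)\ \ge\ \frac{2\tau}{5n}\min\Big\{1,\frac{|z|}k\Big\}.$$
So Lemma 4 applies to every factor, and
$$\sum_z\frac{\tau}{|b(z)|}=O\big(n(n+k\log k)\big)=O(n^2).$$
The block therefore has $O(n^2)$ sweeps. By Lemma 2(b) and (4), its error is $O(n^2e^{-k})$, which is at most $2^{-k}$ for $k\ge k_0$. ∎

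*Proof of Theorem 1(a).* Return to the original units. Run $B=\lceil H/c_1\rceil$ blocks with $\tau=H/(LB)$. Since $\varphi^u$ is $e^{Lu}$-Lipschitz, the final error is at most $Be^H2^{-k}R$. This is at most $\delta R$ for $k=\lceil C\Lambda\rceil$. The cost is $O(WBk^2\log^2k)$. ∎

### B. Proof of the Lower Bound

We construct a perturbation that centralized training feels along its whole path. To first order, a migrating model feels it only at the moments when it changes sides of a cut. If there are few such moments, the perturbation can be made almost invisible at all of them. An unstable direction then magnifies the discrepancy.

Rescale so that $R=1$ and $G=3$. The training time becomes $T=H/3$. Put $\ell=T/2$. We use three coordinates $(t,y,w)$, ignore any others, and start at the origin.

Fix a nonempty proper set $\mathcal A$ of stations, and put
$$\sigma_m=\frac\lambda3\Big(\mathbf 1_{m\in\mathcal A}-\frac{|\mathcal A|}M\Big),\qquad v=\frac1M\sum_m\sigma_m^2 .$$
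Then $\sum_m\sigma_m=0$, $\ 1/\mu\le|\sigma_m|\le1$, and $v\ge\mu^{-2}$.

Stations on the same side of the cut will have identical losses. Consecutive visits on one side therefore merge into a single *run*, whose duration is the sum of theirs. Fix an integer $r\ge2$, to be chosen later. Call a deterministic schedule *short* if its number $\nu$ of runs satisfies $\nu+1\le2r^2T$.

The *nominal path* $(\bar t,\bar y)$ starts at $(0,0)$ and moves with velocity $(1,\sigma)$ during a run whose stations have $\sigma_m=\sigma$. The $\nu+1$ endpoints of the runs are its *corners*. For a function $P(t,y)$, define
$$\mathcal I(P)=v\int_0^T\partial_yP(u,0)\,du,\qquad \mathcal J(P)=\sum_{\text{runs}}\sigma\,\big(P(\text{end})-P(\text{start})\big).$$
These will be the first-order responses of centralized training and of the schedule.

Let $J=\lceil rT\rceil$ and $\omega(t)=1/(1+e^{t-\ell})$. Let $\mathcal V$ be the space of functions
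$$P(t,y)=y\,e^{-y^2}\omega(t)\sum_{j=0}^{2r}p_j(t)\,y^j,$$
where each $p_j$ is a real trigonometric polynomial of period $\ell$ and degree at most $2J$. Give it the Euclidean norm $\|P\|^2=\sum_j\ell^{-1}\int_0^\ell p_j^2$.

Squaring a polynomial that vanishes at the nodes is the classical way to bound the size of a cubature rule [13]. We need a quantitative version that remains valid when the corners are arbitrarily close to the line $y=0$.

**Lemma 5.** *For every short schedule there is $P^\circ\in\mathcal V$ with*
$$\mathcal I(P^\circ)=1,\qquad|\mathcal J(P^\circ)|\le\tfrac1{100},\qquad\|P^\circ\|\le\Gamma_0:=(r\mu H)^{Cr}.$$

*Proof.* Consider the functions $\sum_{j=0}^rc_j(t)y^j$, where the $c_j$ are real trigonometric polynomials of period $\ell$ and degree at most $J$. They form a space of dimension $(r+1)(2J+1)>2r^2T$. Hence a nonzero one vanishes at every corner.

Let $\rho\in(0,1)$, and choose an index $i$ that maximizes $\rho^i\|c_i\|_\infty$. Normalize so that $\|c_i\|_\infty=1$. Then $\|c_j\|_\infty\le\rho^{i-j}$ for all $j$. Define
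$$D(t,y)=\sum_{j\ge i}c_j(t)\,y^{j-i},\qquad P=y\,e^{-y^2}\omega\,D^2\in\mathcal V .$$

At a corner with $|y|\le\rho$, we have $|D|\le r+1$. At a corner with $|y|>\rho$, the vanishing condition gives $D=-\sum_{j<i}c_jy^{j-i}$, so $|D|\le r\rho/|y|$. In both cases $|P|\le(r+1)^2\rho$. Therefore
$$|\mathcal J(P)|\le2\nu(r+1)^2\rho .$$

On the other hand, $\partial_yP(t,0)=\omega c_i^2\ge0$, and $\omega\ge\frac12$ on $[0,\ell]$. Cauchy–Schwarz on the Fourier coefficients shows that the mean of $c_i^2$ is at least $1/(2J+1)$. Since $2J+1\le7rT$,
$$\mathcal I(P)\ge\frac{v\ell}{2(2J+1)}\ge\frac1{28r\mu^2}.$$

Also, $\|P\|\le(2r+1)^2\rho^{-2r}$. Take $\rho=(r\mu H)^{-C}$ with $C$ large, and set $P^\circ=P/\mathcal I(P)$. ∎

To treat random routes, we need one distribution of perturbations that works against all short schedules.

**Lemma 6.** *There is a random $P\in\mathcal V$, whose law does not depend on the schedule, such that always $\mathcal I(P)=1$ and $\|P\|\le(r\mu H)^{Cr}$, and such that every short schedule satisfies*
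$$\Pr\big[\mathcal J(P)\le\tfrac1{100}\big]\ge\tfrac25 .$$

*Proof.* Let $P_0$ be the element of least norm with $\mathcal I(P_0)=1$. Let $\Xi$ be uniform in the ball of radius $10\Gamma_0\dim\mathcal V$ in $\ker\mathcal I$, and put $P=P_0+\Xi$.

Given a short schedule, take $P^\circ$ from Lemma 5. Since $P_0$ is orthogonal to $\ker\mathcal I$, both $P_0$ and $P^\circ-P_0\in\ker\mathcal I$ have norm at most $\Gamma_0$. Comparing volumes of balls, the total variation distance between the laws of $P_0+\Xi$ and $P^\circ+\Xi$ is at most
$$1-\Big(1-\frac1{10\dim\mathcal V}\Big)^{\dim\mathcal V}\le\frac1{10}.$$
By symmetry of $\Xi$, we have $\mathcal J(P^\circ+\Xi)\le\frac1{100}$ with probability at least $\frac12$. ∎

*Proof of Theorem 1(b).*

**Step 1: The losses.** Take $P$ from Lemma 6, and put
$$q_m=\sigma_me^{t-\ell}(\partial_t+\sigma_m\partial_y)P .$$
On the region $|\operatorname{Im}t|,|\operatorname{Im}y|\le2$, both $|\omega|$ and $|e^{t-\ell}\omega|$ are at most $2$. Since $J/\ell\le5r$, we also have $|p_j|\le\sqrt{4J+1}\,e^{Cr}\|P\|$ there. The Gaussian absorbs the powers of $y$ at the price of a factor $r^{Cr}$. Cauchy's estimates therefore give a number $\Gamma=(r\mu H)^{Cr}$ such that, for $|\operatorname{Im}t|,|\operatorname{Im}y|\le1$,
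$$|q_m|+\|\nabla q_m\|\le\frac{\Gamma\,\min\{1,|e^{t-\ell}|\}}{1+(\operatorname{Re}y)^2}. \tag{5}$$

Let $\beta=10\delta e^{-\ell}$ and $\operatorname{gd}(w)=\int_0^w\operatorname{sech}\xi\,d\xi$. Define
$$F_m(t,y,w)=-t-\sigma_my-\log\cosh w-\beta\,q_m(t,y)\operatorname{gd}(w).$$

Now choose $r=\lfloor c\Lambda/\log(\mu\Lambda)\rfloor$. We have $\beta\le10e^{-\Lambda/6}$ and $\log(r\mu H)\le2\log(\mu\Lambda)$. If $c$ is small, and then the constant in the hypothesis $\Lambda\ge C\log\mu$ is large, we obtain $r\ge2$ and
$$\epsilon:=\beta\,\Gamma^2\mu^2(r^2H)^2\le\epsilon_0 \tag{6}$$
for any prescribed absolute constant $\epsilon_0>0$. Below, $\epsilon_0$ is taken small enough.

On $|\operatorname{Im}w|<1$ we have $|\tanh w|<1.6$, $|\operatorname{sech}w|<2$ and $|\operatorname{gd}w|<4$. The last term of $F_m$ thus has gradient of norm at most $4\beta\Gamma\le1/(2\mu)$. It follows that $\|\nabla F_m\|\le3$ on the tube, and that $\|\nabla F_m-\nabla F\|\le\lambda/3+1/\mu\le\lambda$. Both assumptions hold.

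**Step 2: The migrating model.** Fix a short schedule. During a run at station $m$, the gradient flow is
$$\frac{d}{du}(t,y)=(1,\sigma_m)+\beta\operatorname{gd}(w)\nabla q_m,\qquad \frac d{du}\sinh w=\sinh w+\beta q_m(t,y). \tag{7}$$
The coordinate $y$ moves monotonically, with speed at least $1/(2\mu)$. By (5), the perturbation of $(t,y)$ accumulated during one run is at most
$$2\mu\int_{\mathbb R}\frac{4\beta\Gamma}{1+y^2}\,dy=8\pi\mu\beta\Gamma,$$
whatever the length or sign of the run. So $(t,y)$ always stays within $\eta=8\pi\nu\mu\beta\Gamma\le\frac14$ of the nominal path.

Put $Z=e^{\ell-\bar t}\sinh w$. By (7) and (5),
$$\frac{dZ}{du}=\beta e^{\ell-\bar t}q_m(t,y)=\beta\sigma_m\frac d{du}P(\bar t,\bar y)+O\Big(\frac{\beta\eta\Gamma}{1+\bar y^2}\Big).$$
Since $|\sigma_m|\ge1/\mu$, the error term integrates to $O(\beta\eta\Gamma\mu)$ on each run. Using $\nu\le r^2H$ and (6), the final value is
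$$Z=\beta\big(\mathcal J(P)+O(\epsilon)\big). \tag{8}$$

**Step 3: Centralized training.** Averaging over $m$ replaces $\sigma_m$ by $0$ in (7), and replaces $q_m$ by $ve^{t-\ell}\partial_yP$, which also satisfies (5). At times $u\in[0,T]$, the point $(t,y)$ is within $4\beta\Gamma T\le\frac14$ of $(u,0)$. The same calculation shows that the centralized endpoint $(t^*,y^*,w^*)$ satisfies
$$\sinh w^*=e^{T-\ell}\beta\big(\mathcal I(P)+O(\beta\Gamma^2T^2)\big)=10\delta\,(1+O(\epsilon))\ge9\delta .$$
Since $\delta\le\frac1{10}$, this gives $w^*\ge5\delta$.

**Step 4: Short schedules fail.** Suppose that $\mathcal J(P)\le\frac1{100}$ and that the output is within $\delta$ of the centralized endpoint. Comparing the $t$-coordinates gives $\bar t\le T+1$ at the end of the schedule. By (8), $Z\le\beta/50$, so
$$\sinh w\le e^{\ell+1}\beta/50<\delta .$$
Thus $w<\delta$, which is incompatible with $w^*\ge5\delta$. By Lemma 6, every short schedule fails with probability at least $\frac25$ over the choice of $P$.

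A faithful schedule fails with probability at most $\frac1{10}$ for each $P$. By Fubini's theorem, it is short with probability at most $\frac14$. A schedule that is not short crosses the cut at least
$$\nu-1>\tfrac23r^2H-2\ge\tfrac16r^2H$$
times. The expected number of crossings is therefore at least $N_0=r^2H/8$. This proves the claim for each cut.

**Step 5: From cuts to cost.** We finish with the standard comparison between cut constraints and spanning trees (see [14]). Let $x_e$ be the expected number of traversals of link $e$, and let $c_e$ be its cost. For $\xi\ge0$, let $\gamma(\xi)$ be the number of components of the subgraph formed by all stations and the links with $c_e\le\xi$.

If $\gamma(\xi)\ge2$, summing the cut bound over these components gives $\sum_{c_e>\xi}x_e\ge N_0\gamma(\xi)/2$. Kruskal's algorithm gives $W=\int_0^\infty(\gamma(\xi)-1)\,d\xi$. Hence
$$\sum_ec_ex_e=\int_0^\infty\sum_{c_e>\xi}x_e\,d\xi\ \ge\ \frac{N_0W}2 . \qquad ∎$$

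**Remark 1.** The factors in Theorem 1 have a direct meaning in the proof. An error made early can grow exponentially in $H$, so each stage needs about $\Lambda$ digits of precision. At that precision, an analytic loss has about $\Lambda$ independent modes per unit of training time along the trajectory, and about $\Lambda$ modes across it. Each crossing of a cut samples these $H\Lambda^2$ modes at only one point.

**Remark 2.** The schedule is finite and Euler's method converges. Sufficiently many gradient steps per visit therefore reproduce its output to any tolerance, without further migration. The schedule uses ascent, as does every real splitting method of order above two [6], [15]. The lower bound concerns gradient-flow visits. It does not cover other local solvers, auxiliary state, or schedules that adapt to the losses.

## IV. Consequences for Edge Learning

### A. Convergence Performance

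Proposition 1 is local, so it also applies to losses with unbounded gradients, such as strongly convex least squares.

**Corollary 1.** *Let $\Delta=F(\theta^0)-\inf F<\infty$. Suppose that every $\nabla F_m$ is holomorphic and bounded by $G$ on the complex ball of radius $R$ about each point of $\{F\le F(\theta^0)+GR\}$. Let $\theta^{j+1}=E(\theta^j)$ for $0\le j<B$, with $\tau=c_1/L$ and $k\ge\max\{k_0,\log_2B\}$. The cost is $O(WBk^2\log^2k)$, and*
$$\frac1B\sum_{j=0}^{B-1}\|\nabla F(\theta^j)\|^2\le C\Big(\frac{L\Delta}B+G^22^{-k}\Big).$$
*If, in addition, $\|\nabla F\|^2\ge2\alpha(F-\inf F)$ on that set, then*
$$F(\theta^B)-\inf F\le e^{-c_1\alpha B/L}\Delta+BGR\,2^{-k}.$$

*Proof.* Suppose that $\theta^j$ lies in the stated set. Within distance $R/2$ of it, the Hessian of $F$ has norm at most $2L$. For $0\le u\le\tau$, this gives
$$\|\nabla F(\varphi^u(\theta^j))\|^2\ge e^{-4Lu}\|\nabla F(\theta^j)\|^2\ge\tfrac12\|\nabla F(\theta^j)\|^2.$$
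Integrating over $u$ and applying Proposition 1,
$$F(\theta^{j+1})\le F(\theta^j)-\tfrac\tau2\|\nabla F(\theta^j)\|^2+GR\,2^{-k}.$$
Since $B2^{-k}\le1$, induction keeps all iterates in the set. Summing over $j$ proves the first bound. Inserting the gradient inequality and iterating proves the second. ∎

With $k=\max\{k_0,\lceil\log_2B\rceil\}$, the first bound is $O((L\Delta+G^2)/B)$. For these losses and exact gradients, the heterogeneity floor in the bound of [2] can thus be removed by scheduling alone. Under the gradient inequality, and with the problem constants fixed, error $\varepsilon$ costs $\tilde O(\log^3(1/\varepsilon))$ sweeps. Theorem 1 proves optimality for reproducing centralized training, and we do not claim that these optimization rates are optimal.

### B. Communication Cost

Within its setting, Theorem 1 settles three design questions up to logarithmic factors.

- **Topology.** The network enters the optimal cost only through $W$. With unit link costs, $W=M-1$, so chains, stars, grids and complete graphs of stations are equally good.
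- **Fixed or random routes.** Both are tested in [2]. In the worst case, randomization gives no advantage over back-and-forth sweeps of one fixed tour.
- **Heterogeneity.** Making the clusters polynomially more alike does not change the exponents. If $\lambda/G\ge(M\Lambda)^{-O(1)}$, the two bounds differ by a factor $O(\log^4(M\Lambda))$.

## V. Conclusion

For analytic losses, gradient-flow visits and data-independent schedules, we have shown that reproducing centralized training costs $\tilde\Theta\big(WH(H+\log(1/\delta))^2\big)$ in the parameter range of Theorem 1. An explicit schedule attains this cost, and no route or choice of durations improves on it by more than logarithmic factors. It remains open to close the logarithmic gap, to find the optimal cost when only a small final loss is required, and to decide whether more general local solvers can lower the exponents.
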